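# Seeing More, Hallucinating More: The Limits of Data Processing in the Uncertainty-Perception Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Kligvasser, Rivlin and Freedman measure hallucination in image restoration by the conditional entropy power of the error. At perfect perceptual quality they confine this uncertainty between two bounds, and both bounds decrease when the observation improves. We show that the uncertainty itself need not decrease. One extra bit, or an arbitrarily small reduction of Gaussian noise, can raise it by an arbitrarily large factor. We then determine how it can evolve. Along any sequence of increasingly informative observations it obeys a square law, and up to a factor of two in that law, every behavior consistent with the earlier bounds occurs. In particular, if perfect perception costs $\kappa$ times the inherent uncertainty, further linear measurements can raise this price to $\kappa^2/2$, but never above $\kappa^2-2$. We also find the optimal exponent for measurements with $m$ outcomes, and show that no such law survives a relaxation of the perception constraint.

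## 1 Introduction

A generative restoration model must invent the details that its input leaves undetermined. Cohen et al. [1] quantify the resulting risk by the uncertainty-perception (UP) function, the least entropy power of the error at a given perceptual quality. At perfect quality its value $U$ satisfies $2N\le U\le 2G$. Here $N$ is the inherent uncertainty of the problem, and $G$ is the inherent uncertainty of Gaussian posteriors with the same covariances.

A natural response to hallucination is to acquire better data. Doing so can only lower $N$, $G$ and the mean squared error (MSE). One might therefore hope to strengthen the results of [1] by a data-processing inequality for $U$. This paper shows that no such inequality holds, and identifies what can be proved in its place. Our contributions are the following.

1. We prove a square law: after any improvement of the observation, the uncertainty is at most $U^2/N$. For linear measurements, the price $\kappa=U/N$ rises to at most $\kappa^2-2$ (Theorem 1).
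2. We prove a converse, which is our main result. Every sequence of triples $(N,U,G)$ that obeys the known relations, and the square law with a factor of two to spare, is a limit of actual restoration problems (Theorem 2). A similar converse holds for Gaussian denoising at any prescribed noise levels (Theorem 3).
3. We show that a measurement with $m$ outcomes inflates $U$ by at most order $\kappa^{(m-1)/(m+1)}$. This exponent is optimal in every dimension (Theorem 4).
4. At every positive perception index, one bit can raise the UP function from a constant multiple of $N$ to an arbitrarily large multiple (Theorem 5).

## 2 Related Work

**Perception Tradeoffs.** The tradeoff between distortion and perception is due to Blau and Michaeli [2]. It was solved for the Wasserstein-2 distance in [3] and extended to robustness in [4]. The UP function was introduced in [1]. More recent studies bound hallucinations through the kernel size of the forward model [5], or treat the variance of a stochastic decoder as a separate objective [6]. We know of no earlier analysis of how the UP function depends on the observation.

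**Entropy of Differences.** The Ruzsa triangle inequality for entropy [7, 8, 9] gives $N(X-X')N(Z)\le N(X-Z)^2$ when $X,X',Z$ are independent and $X,X'$ have the same law. The leading term of our square law follows directly from it. Lemma 3 adds two terms that make the inequality exact for isotropic Gaussians. For Gaussian $Z$, that lemma follows from Courtade's reverse entropy power inequality [10, Theorem 4]. We need arbitrary $Z$, and use triangular transport in the spirit of Rioul [11]. Our treatment of linear measurements is a noisy version of the fibring argument of [12].

**Extremal Constructions.** Lapidoth and Pete [13] showed that differences can have much more entropy than sums. Shifting their example and attaching a random sign already gives a failure of monotonicity, though not its extent. Our constructions use two standard devices: turning dimensions of subspaces into entropies [14], and representing a graph by matrices that commute or anticommute [15].

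## 3 Problem Formulation

Let $X\in\mathbb R^d$ be an image and $Y$ an observation. Logarithms are natural, and $N(X|Y)=\frac1{2\pi e}e^{2h(X|Y)/d}$. An estimator $\hat X$ is independent of $X$ given $Y$. For a divergence $D_v$, the UP function of [1] is

$$U_Y(P)=\inf_{p_{\hat X|Y}}\Big\{N(\hat X-X|Y)\;:\;\mathbb E\,D_v\big(p_{X|Y},p_{\hat X|Y}\big)\le P\Big\}.$$

At $P=0$ the only feasible estimator is a fresh posterior sample $X'$, whatever the divergence.

**Definition 1.** Observations $Y_0,\dots,Y_T$ form a *refinement* if $X\to Y_t\to Y_s$ is a Markov chain whenever $s\le t$. The refinement is *linear* if $Y_t=(Y_{t-1},H_tX+W_t)$ for fixed matrices $H_t$ and fresh standard Gaussian vectors $W_t$.

Denoising at levels $\sigma_0>\dots>\sigma_T$ is a special case. By sufficiency, it has the same posteriors as the linear refinement with $Y_0=X+\sigma_0W_0$ and $H_t=(\sigma_t^{-2}-\sigma_{t-1}^{-2})^{1/2}I$. We assume throughout that $\mathbb E\|X\|^2<\infty$ and $h(X|Y_T)>-\infty$.

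**Definition 2.** The *profile* of a refinement is the sequence of triples

$$N_t=N(X|Y_t),\qquad U_t=U_{Y_t}(0),\qquad G_t=\exp\Big(\tfrac1d\,\mathbb E\log\det\operatorname{Cov}(X|Y_t)\Big).$$

The *price of perception* is $\kappa_t=U_t/N_t$. Its value with no observation is denoted $\kappa_X$.

The quantity $G_t$ is written $N(X_G|Y_t)$ in [1, Appendix F]. Every profile satisfies

$$2N_t\le U_t\le 2G_t,\qquad N_t\le N_s,\qquad G_t\le G_s\qquad(s\le t).\tag{1}$$

The first two inequalities are the bounds of [1] at $P=0$. The monotonicity of $G_t$ follows from the law of total covariance and the concavity of $\log\det$. The next example shows that $U_t\le U_s$ cannot be added to this list.

**Example 1.** Let $u\in\mathbb R^2$ be a unit vector whose angle is uniform on $\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$. Let $\xi\in\mathbb R^2$ and $W\in\mathbb R^{2\times2}$ be standard Gaussian, and let $S$ be a fair bit, all independent. Consider the $2\times2$ image

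$$X=u\xi^{\mathsf T}+\varepsilon W\ \text{ if }S=0,\qquad X=\xi u^{\mathsf T}+\varepsilon W\ \text{ if }S=1.$$

Take $Y_0$ constant and $Y_1=S$. Appendix B shows that as $\varepsilon\to0$,

$$N_0\asymp N_1\asymp\varepsilon,\qquad U_0\asymp\varepsilon^{3/8},\qquad U_1\asymp\varepsilon^{1/4}.$$

One bit thus raises the uncertainty by an unbounded factor, while $G$ and the MSE are unchanged.

**Remark.** An estimator cannot avoid this increase by ignoring the bit. Perception in [1] is judged conditionally on the observation, so the output must be plausible in light of everything that was measured.

## 4 Uncertainty Under Better Observations

### 4.1 The Square Law

Although the uncertainty can grow, its growth is limited by the price already being paid.

**Theorem 1.** *For every refinement and all $s\le t$,*

$$U_tN_s+N_s^2+N_t^2\le U_s^2.\tag{2}$$

*If the refinement is linear, then also*

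$$\kappa_t\le\kappa_s^2-2.\tag{3}$$

For $s=t$, either inequality reduces to $\kappa_t\ge2$. The factor of two in [1] is therefore the diagonal case of the square law. Starting from no observation gives an upper bound on the UP function in terms of the inherent uncertainty, with one factor for all linear degradations.

**Corollary 1.** *If $Y=HX+W$ with $W$ standard Gaussian, then $U_Y(P)\le(\kappa_X^2-2)\,N(X|Y)$ for all $P\ge0$. Equality holds at $P=0$ for Gaussian $X$.*

### 4.2 Which Profiles Occur

Our main result says that, apart from a constant, there is nothing further to prove.

**Theorem 2.** *Let positive numbers $(\bar N_t,\bar U_t,\bar G_t)_{t=0}^T$ satisfy (1) and*

$$\bar U_t\le\frac{\bar U_s^2}{2\bar N_s}\qquad(s<t).\tag{4}$$

*Then they are a limit of profiles of refinements in which $X$ is a finite Gaussian mixture.*

Any numbers satisfying (1) and (2) meet these hypotheses once every $N_t$ is halved. Hence (1) and (2) describe the set of all profiles, over all dimensions, to within a factor of two. Already for $T=0$, the theorem shows that $U$ can lie anywhere in $[2N,2G]$, whatever the ratio $G/N$.

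The phenomenon does not require specially designed observations. It occurs in plain denoising.

**Theorem 3.** *Fix any noise levels $\sigma_0>\dots>\sigma_T>0$. Let $\bar\kappa_t\ge2$ satisfy $\bar\kappa_t\le\bar\kappa_s^2/2$ for $s<t$. There is a sequence of finite Gaussian mixtures $X$ for which $\kappa_X\to\bar\kappa_0$ and the observations $X+\sigma_tW$ satisfy*

$$\kappa_t\to\bar\kappa_t,\qquad N_t\to\frac{2\sigma_t^2}{\max_r\bar\kappa_r}\qquad(0\le t\le T).$$

For instance, the price may alternate between $2000$ and $2\cdot10^6$. The uncertainty then rises and falls by a factor of about a thousand, as many times as we wish, within an arbitrarily narrow range of noise levels.

Let $\Psi(\kappa)$ be the supremum of $\kappa_1$ over linear refinements with $\kappa_0\le\kappa$. Theorems 1 and 3 give

$$\tfrac12(\kappa^2-4)\;\le\;\Psi(\kappa)-2\;\le\;\kappa^2-4\qquad(\kappa\ge2).$$

The worst excess over the Gaussian price is thus known within a factor of two, for small and large $\kappa$ alike.

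### 4.3 The Effect of a Few Bits

A measurement with few outcomes cannot realize the full square law.

**Theorem 4.** *Let $Y_1=(Y_0,S)$, where $S$ takes $m\ge2$ values. Then*

$$\frac{U_1}{U_0}\le\big(m^{2/d}\kappa_0\big)^{\frac{m-1}{m+1}}.$$

*For every $m$ and $d$, no bound $U_1/U_0\le C\kappa_0^{\gamma}$ holds with $\gamma<\frac{m-1}{m+1}$. This remains true when $Y_0$ is constant and $S$ is a uniform quantization of one coordinate of $X$.*

In particular, the worst inflation caused by one bit scales with exponent exactly $1/3$ in the current price.

### 4.4 Imperfect Perception

The square law implies that a problem with a moderate price cannot acquire a huge uncertainty. This protection is specific to $P=0$. Consider the divergence analyzed in [1], $D_{1/2}(p,q)=-2\log\int\sqrt{pq}$.

**Theorem 5.** *For every $P>0$ and $M>0$ there is a bounded scalar $X$ such that, with $Y_0$ constant and $Y_1=\operatorname{sign}X$,*

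$$U_{Y_0}(P)\le e\,N(X),\qquad U_{Y_1}(P)\ge M\,N(X).$$

## 5 Conclusion

The bounds of [1] decrease with better data, but the uncertainty between them can oscillate. Its dependence on the observation is constrained by a square law and, up to a factor of two, by no other dimension-free inequality among $N$, $U$ and $G$. The MSE of posterior sampling is twice the minimum MSE and so never increases. Uncertainty and distortion can therefore move in opposite directions.

## 6 Limitations

We have not closed the factor of two between the necessary and sufficient conditions. Theorems 2 and 3 let the dimension grow, so further constraints may hold in a fixed dimension. For $P>0$ we give a counterexample but no description of all profiles. Our priors are synthetic and we report no experiments, so the size of the effect on natural images is unknown.

## 7 Broader Impact

Error entropy should be used with care when comparing acquisition protocols, since it can rank a strictly more informative protocol as less reliable. The Gaussian surrogate used in the experiments of [1] equals $2G_t$ for a posterior sampler. It is monotone, so it neither suffers from this effect nor detects it.

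## A Preliminaries

We use three standard facts [16].

- The Gaussian maximizes entropy for a given covariance.
- The entropy power inequality (EPI) states that $N(A+B)\ge N(A)+N(B)$ for independent $A,B$. By convexity of log-sum-exp, it also holds for conditional entropy powers when $A,B$ are conditionally independent.
- Conditioning on a variable with $q$ values lowers an entropy by an amount in $[0,\log q]$.

The first two facts give $2N_t\le U_t\le2G_t$.

**Lemma 1 (Gaussian Mixtures).** *Let $J$ take $q$ values, and suppose that given $(Y,J)$, the vector $X$ is Gaussian with covariance $\Sigma_J$. Let $J'$ be a conditionally independent copy of $J$ given $Y$. Up to errors of at most $4d^{-1}\log q$,*

$$\log N(X|Y)=\frac1d\,\mathbb E\log\det\Sigma_J,\qquad\log\frac{U_Y(0)}2=\frac1d\,\mathbb E\log\det\frac{\Sigma_J+\Sigma_{J'}}2.$$

*Proof.* Draw $(X',J')$ jointly from the posterior. Given $(Y,J,J')$, the difference $X-X'$ is Gaussian with covariance $\Sigma_J+\Sigma_{J'}$. Apply the third fact to $J$ and to $(J,J')$. ∎

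**Lemma 2 (Subspaces from Graphs).** *For every finite simple graph there are a dimension $D$ and symmetric $D\times D$ signed permutation matrices $R_v$, one per vertex, whose fixed spaces $E_v$ satisfy*

$$\omega(v,w):=2-\frac{2\dim(E_v+E_w)}{D}=\begin{cases}1&v=w,\\ 1/2&v,w\text{ distinct and not adjacent},\\ 0&v,w\text{ adjacent}.\end{cases}$$

*Proof.* Order the vertices and assign a tensor factor $\mathbb R^2$ to each. Let $R_v$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on factor $v$, as $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on each earlier factor adjacent to $v$, and as the identity elsewhere. Then $R_v^2=I$ and $\operatorname{tr}R_v=0$, so $\Pi_v=(I+R_v)/2$ is the orthogonal projection onto $E_v$ and has rank $D/2$.

Let $w<v$. The matrices $R_v,R_w$ commute on every factor except possibly $w$, where they anticommute exactly when $v,w$ are adjacent. In that case a common fixed vector satisfies $x=R_vR_wx=-x$, so $E_v\cap E_w=\{0\}$. Otherwise $\Pi_v\Pi_w$ projects onto $E_v\cap E_w$. Its trace is $D/4$, because factor $v$ makes $R_vR_w$ traceless. ∎

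Put $C_v(\varepsilon)=\Pi_v+\varepsilon^2I$. The range of $\Pi_v+\Pi_w$ is $E_v+E_w$. Hence, uniformly for $0<\varepsilon\le1$,

$$\frac1D\log\det\frac{C_v(\varepsilon)+C_w(\varepsilon)}2=\omega(v,w)\log\varepsilon+O(1).\tag{5}$$

## B Derivation of Example 1

Given $(S,u)$, the image is a centered Gaussian with covariance $\Pi+\varepsilon^2I$, where $\Pi$ projects onto $u\otimes\mathbb R^2$ or $\mathbb R^2\otimes u$. Distinct planes of the same family meet only at $0$, so $\omega=0$. Planes of opposite families meet in a line, so $\omega=1/2$.

For two independent posterior draws, $\mathbb E\omega=\frac18+\frac12\cdot\frac12=\frac38$ when $S$ is hidden, and $\mathbb E\omega=\frac14$ when it is known. Lemma 1 and (5) give the stated orders. In both cases the posterior has mean zero and covariance $(\frac12+\varepsilon^2)I$.

## C Proof of Theorem 1

**Lemma 3.** *Let $X,X',Z\in\mathbb R^d$ be independent, with finite second moments and finite entropies, and let $X,X'$ have the same law. Then*

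$$N(X-X')N(Z)+N(X)^2+N(Z)^2\le N(X-Z)^2.$$

*Proof.* Replace $Z$ by $-Z$, and put $A=X+Z$, $B=X'+Z$ and $\Delta=X-X'$. We may add a small independent Gaussian to each of $X,X',Z$. Indeed, the entropies converge as its variance tends to zero, since noise increases entropy and entropy is upper semicontinuous under weak convergence with convergent second moments. Thus all marginals of $A$ and $Z$ have smooth positive densities.

*Step 1.* Given $\Delta$, the vectors $X$ and $Z$ are independent, and $h(X|\Delta)=2h(X)-h(\Delta)$. The conditional EPI gives $N(A|\Delta)\ge N(Z)+N(X)^2/N(\Delta)$. Moreover, $h(\Delta)+h(A|\Delta)=h(A,B)=2h(A)-I(A;B)$. Therefore

$$N(\Delta)N(Z)+N(X)^2\le N(A)^2e^{-2I(A;B)/d}.\tag{6}$$

*Step 2.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define the Knothe map

$$f_i(a)=\Phi^{-1}\big(\Pr(A_i\le a_i\mid A_{<i}=a_{<i})\big).$$

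Then $f(A)$ and $f(B)$ are standard Gaussian. Put $g(z)=\mathbb Ef(X+z)$ and $\rho=\mathbb E\|g(Z)\|^2/d$. Since $A,B$ are i.i.d. given $Z$, we have $\mathbb E\langle f(A),f(B)\rangle=d\rho$. The vectors $(f(A)\pm f(B))/\sqrt2$ thus have second moments $d(1\pm\rho)$. Subadditivity and maximum entropy give

$$I(A;B)\ge d\log(2\pi e)-h\big(f(A),f(B)\big)\ge-\tfrac d2\log(1-\rho^2).\tag{7}$$

*Step 3.* We bound $\rho$ from below. Since $\partial_if_i(a)=p_A(a_i|a_{<i})/\varphi(f_i(a))>0$,

$$\sum_i\mathbb E\log\partial_if_i(A)=\tfrac d2\log(2\pi e)-h(A).$$

The function $g_i$ depends only on $z_{\le i}$, and is finite almost everywhere because $f(A)$ is integrable. For almost every $z_{<i}$, monotonicity makes it finite for all $z_i$. By Tonelli's theorem it is then locally absolutely continuous in $z_i$, with derivative $\mathbb E\,\partial_if_i(X+z)>0$. A one-dimensional change of variables and Jensen's inequality yield

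$$\tfrac12\log\big(2\pi e\,\mathbb Eg_i(Z)^2\big)\ge h\big(g_i(Z)\,|\,Z_{<i}\big)\ge h(Z_i|Z_{<i})+\mathbb E\log\partial_if_i(A).$$

Summing over $i$ and using concavity of the logarithm, we get $\rho\ge N(Z)/N(A)$. By (7), the right side of (6) is at most $N(A)^2-N(Z)^2$. ∎

Suppose the hypotheses of Lemma 3 hold conditionally on another variable. Then its conclusion holds for the conditional entropy powers: take logarithms, average, and use convexity of log-sum-exp.

**Proof of (2).** Adjoining $Y_s$ to $Y_t$ does not change the posterior, so assume that $Y_t$ determines $Y_s$. Draw fresh samples $X'$ from $p_{X|Y_t}$ and $Z$ from $p_{X|Y_s}$. Lemma 3, conditioned on $Y_t$, gives

$$U_tN_s+N_t^2+N_s^2\le N(X-Z|Y_t)^2\le N(X-Z|Y_s)^2=U_s^2.$$

**Proof of (3).** Stack the new measurements, so that $Y_t=(Y_s,S)$ with $S=HX+W$. Take $X',Z$ as above, and let $\tilde S=HZ+\tilde W$ with fresh noise $\tilde W$. Lemma 3, conditioned on $(Y_s,S,\tilde S)$, gives

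$$U_tN_t+2N_t^2\le N(X-Z\,|\,Y_s,S,\tilde S)^2.$$

The vectors $S,\tilde S$ are i.i.d. given $Y_s$. Apply the EPI to them, and note that it is an equality for $W,\tilde W$. This yields

$$I(X-Z;\,S-\tilde S\,|\,Y_s)=h(S-\tilde S|Y_s)-h(W-\tilde W)\ge h(S|Y_s)-h(W)=I(X;S|Y_s).$$

Hence $N(X-Z|Y_s,S,\tilde S)\le U_se^{-2I(X;S|Y_s)/d}=\kappa_sN_t$. Dividing by $N_t^2$ gives $\kappa_t+2\le\kappa_s^2$. ∎

## D Proof of Theorem 2

The mixture components will be labeled by words $v=(v_0,\dots,v_T)\in[n]^{T+1}$, and observation $t$ will disclose the letters $v_{<t}$. Two posterior samples then typically first disagree at position $t$. A suitable graph on the words lets us prescribe their overlap separately for each $t$.

Say that pairs of random words $(V,V')$, indexed by $n$, *split at $t$* if the following hold as $n\to\infty$:

- $\Pr(V_{<t}=V'_{<t})\to1$;
- the total variation distance from the law of $(V_t,V'_t)$ to the uniform law on $[n]^2$ tends to zero.

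**Lemma 4.** *Let $a_t$ be non-increasing, and let $a_t\le b_t$ and $b_t+a_s\le2b_s$ for $s<t$. Put $c_t=\max_{r\ge t}b_r$. Let levels $\ell_0<\dots<\ell_K$ include all $a_t$ and $c_t$, and put $\lambda_k=\ell_k-\ell_{k-1}$. Let $v^k$ be the word $v$ with every letter $v_r$ such that $c_r<\ell_k$ reset to $1$. There are graphs on $[n]^{T+1}$ such that, whenever $(V,V')$ split at $t$,*

$$\ell_K-\sum_{k:\,\ell_k>a_t}\lambda_k\,\mathbb E\,\omega(V^k,V'^k)\;\longrightarrow\;b_t.\tag{8}$$

*Proof.* The sequence $c_t$ is non-increasing, and the hypotheses give $b_t\le c_t\le2b_t-a_t$. So there are $\theta_t\in[0,1]$ with

$$c_t-b_t=\tfrac{1-\theta_t}2\,(c_t-a_t).$$

Join two distinct words if, at the first position $r$ where they differ, both letters are at most $\sqrt{\theta_r}\,n$.

If $\ell_k>c_t$, all letters from position $t$ onward are reset. Then $V^k=V'^k$ with probability tending to one, and $\mathbb E\omega\to1$.

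If $\ell_k\le c_t$, the letters up to and including position $t$ are kept. With probability tending to one, $V^k$ and $V'^k$ first differ at $t$. They are adjacent with probability tending to $\theta_t$, so $\mathbb E\omega\to(1-\theta_t)/2$.

The sum in (8) therefore tends to $(\ell_K-c_t)+\frac{1-\theta_t}2(c_t-a_t)=\ell_K-b_t$. ∎

**The Construction.** Set $a_t=\log\bar N_t$, $b_t=\log(\bar U_t/2)$ and $g_t=\log\bar G_t$. By (1) and (4), Lemma 4 applies and $a_t\le c_t\le g_t$. Take as levels all the values $a_t,c_t,g_t$. Fix $n$, and apply Lemma 2 to the graph from Lemma 4.

For an integer $L>K$, let $X=e^{\ell_K/2}(X_1,\dots,X_L)\in\mathbb R^{LD}$, where

$$X_k=C_{V^k}(e^{-L\lambda_k})^{1/2}\xi_k+F_k+B_k\quad(k\le K),\qquad X_k=\xi_k\quad(k>K).$$

Here $V$ is a uniform word, $\xi_k$ and $F_k$ are standard Gaussian in $\mathbb R^D$, and $B_k$ is uniform on $\{\pm1\}^D$, all independent. Define

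$$Y_t=\big(V_{<t},\ (F_k)_{k:\,\ell_k>a_t},\ (B_k)_{k:\,\ell_k>g_t}\big).$$

This is a refinement because $a_t$ and $g_t$ are non-increasing.

**Computing $N_t$ and $U_t$.** Given $Y_t$ and $J=(V,B_1,\dots,B_K)$, the blocks $X_k$ are independent Gaussians. The covariance of block $k$ is

- $C_{V^k}(e^{-L\lambda_k})$, if $k\le K$ and $\ell_k>a_t$;
- between $I$ and $3I$, if $k\le K$ and $\ell_k\le a_t$;
- $I$, if $k>K$.

The number of values of $J$ does not depend on $L$. By Lemma 1 and (5), as $L\to\infty$,

$$\log N_t\to\ell_K-\sum_{\ell_k>a_t}\lambda_k=a_t,\qquad\log\frac{U_t}2\to\ell_K-\sum_{\ell_k>a_t}\lambda_k\,\mathbb E\,\omega(V^k,V'^k).$$

The posterior copy $V'$ shares the letters $V_{<t}$ and has independent uniform letters elsewhere. So $(V,V')$ split at $t$, and the second limit tends to $b_t$ as $n\to\infty$.

**Computing $G_t$.** Given $Y_t$ alone, the blocks are uncorrelated. Let $k\le K$. If $\ell_k\le g_t$, then $B_k$ is hidden and the block covariance lies between $I$ and $4I$. If $\ell_k>g_t$, then $F_k$, $B_k$ and $V^k$ are all known, and the covariance is $C_{V^k}(e^{-L\lambda_k})$. Thus

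$$\log G_t\to\ell_K-\sum_{\ell_k>g_t}\lambda_k=g_t.$$

Choosing first $n$ and then $L$ large completes the proof. ∎

## E Proof of Theorem 3

We reuse the words of Appendix D, and write each letter into the image so that it becomes legible at the desired noise level.

**The Construction.** Apply Lemma 4 with $a_t=0$, $b_t=\log(\bar\kappa_t/2)$ and levels $\{0,c_0,\dots,c_T\}$. Then $\ell_0=0$ and $e^{\ell_K}=\max_r\bar\kappa_r/2$. Put $\sigma_{T+1}=0$, and choose $\tau_r>0$ with

$$1+\sigma_{r+1}^2<\tau_r^2<1+\sigma_r^2.$$

Let $X=(X_1,\dots,X_L,Q_0,\dots,Q_T)$, of dimension $LD+(T+1)n$, where

$$X_k=L^{-1}C_{V^k}(e^{-L\lambda_k})^{1/2}\xi_k\ \ (k\le K),\qquad X_k=L\xi_k\ \ (k>K),\qquad Q_r=\tau_r\sqrt{2\log n}\;\mathbf e_{V_r}+\zeta_r.$$

The $\mathbf e_j$ are the coordinate vectors of $\mathbb R^n$, and the $\zeta_r$ are independent standard Gaussian vectors. We call the $Q_r$ *tags*. Let $Y_t=X+\sigma_tW$.

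**Letting $L\to\infty$.** Let $\Sigma_V$ be the covariance of $X$ given $V$. Given $(Y_t,V)$, the vector $X$ is Gaussian with covariance $(\Sigma_V^{-1}+\sigma_t^{-2}I)^{-1}$. For large $L$, block $k\le K$ of this matrix is within a factor of two of $L^{-2}C_{V^k}(e^{-L\lambda_k})$ in the semidefinite order. The blocks $k>K$ equal $(1+o(1))\sigma_t^2I$, and the tag blocks do not depend on $L$. Lemma 1 and (5) give

$$\log N_t=\log\sigma_t^2-\ell_K+o(1),\qquad\log\frac{\kappa_t}2=\ell_K-\sum_{k=1}^K\lambda_k\,\mathbb E\,\omega(V^k,V'^k)+o(1),\tag{9}$$

where $V'$ is a posterior copy of $V$ given $Y_t$.

To find the law of $(V,V')$, discard the blocks $k>K$, which are independent of everything else. Let $p_v$ be the density of the remaining observation given $V=v$, multiplied by $\Pr(V=v)$. Then

$$\Pr(V=v,\,V'=w)=\int\frac{p_vp_w}{\sum_xp_x}.$$

The integrand is a Lipschitz function of $(p_x)_x$ on the nonnegative orthant, so the integral is continuous in $L^1$. For each $v$, the observed blocks $k\le K$ converge in total variation to pure noise. Hence the law of $(V,V')$ converges to its law when only the noisy tags are observed.

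**Letting $n\to\infty$.** The noisy tags are independent experiments on the individual letters, each with total noise variance $1+\sigma_t^2$. The most probable value of $V_r$ is the position of the largest entry of its tag. Let $\pi_r$ be the probability that this guess is correct.

The maximum of $n-1$ standard normals, divided by $\sqrt{2\log n}$, tends to one in probability. By the choice of $\tau_r$, we get $\pi_r\to1$ for $r<t$ and $\pi_r\to0$ for $r\ge t$. Any probability vector $(w_j)$ satisfies $\max_jw_j^2\le\sum_jw_j^2\le\max_jw_j$. Applying this to the posterior of $V_r$ and using Jensen's inequality,

$$\pi_r^2\le\Pr(V_r=V'_r)\le\pi_r.$$

By symmetry, $(V_t,V'_t)$ is uniform on distinct pairs given $V_t\ne V'_t$. So $(V,V')$ split at $t$, and (8) and (9) give the stated limits of $\kappa_t$ and $N_t$.

With no observation, the second identity in (9) still holds, because the common scale factors cancel in $\kappa_X$. The words are then independent and split at $0$, so $\kappa_X\to\bar\kappa_0$. ∎

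## F Proof of Theorem 4

**The Bound.** Condition on a value of $Y_0$. Let $w_i=\Pr(S=i)$, and let $X_i,X'_i$ be independent samples of $X$ given $S=i$. Put

$$\delta_{ij}=h(X_i-X'_j)-\tfrac12h(X_i)-\tfrac12h(X_j)\ge0.$$

Dropping the two squares in Lemma 3 gives $\delta_{ij}\ge\frac12\max(\delta_{ii},\delta_{jj})$. Hence

$$\sum_{i,j}w_iw_j\delta_{ij}\ge\tfrac12\sum_{i,j}w_iw_j\max(\delta_{ii},\delta_{jj})+\tfrac12\sum_iw_i^2\delta_{ii}.$$

Let $\mu(x)$ be the total weight of $\{i:\delta_{ii}>x\}$. The squared weights in this set sum to at least $\mu(x)^2/m$. So the right side is at least

$$\int_0^\infty\Big(\mu-\frac{\mu^2}2+\frac{\mu^2}{2m}\Big)dx\;\ge\;\frac{m+1}{2m}\int_0^\infty\mu\,dx\;=\;\frac{m+1}{2m}\sum_iw_i\delta_{ii}.$$

Since conditioning reduces entropy, the left side is at most $h(X-Z)-h(X|S)$, where $Z$ is an independent copy of $X$. Averaging over $Y_0$ and exponentiating gives $U_1/N_1\le(U_0/N_1)^{2m/(m+1)}$. Equivalently, $U_1/U_0\le(U_0/N_1)^{(m-1)/(m+1)}$. Finally, $N_1\ge m^{-2/d}N_0$.

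**Sharpness.** First let $d=1$. Apply Lemma 2 to a disjoint union of $m$ cliques of size $n\ge2$. Let $V$ be a uniform vertex and $S\in[m]$ its clique. Independently, let $\xi$ be uniform on $[M]^D$ and $Q$ uniform on $[0,1)$. With $\beta=10M$, set

$$\eta=(I+R_V)\xi,\qquad X=S\beta^D+\sum_{i=1}^D\eta_i\beta^{i-1}+Q.$$

Since $|\eta_i|\le2M$, the integer nearest to $X/\beta^D$ is $S$. The base-$\beta$ sum is injective on integer vectors with entries in $[-4M,4M]$. Therefore, for independent samples with given labels $(V,V')$, we have $h(X)=H(\eta)$ and

$$H(\eta-\eta')\le h(X-X')\le H(\eta-\eta')+\tfrac12.$$

The lower bound follows by conditioning on $Q'$, and the upper bound from $h(Q-Q')=\frac12$.

If $A$ is a fixed integer matrix of rank $r$ and $\chi$ has independent uniform entries in $[M]$, then $H(A\chi)=r\log M+O(1)$. For the upper bound, $A\chi$ is determined by $r$ of its entries. For the lower bound, condition on all entries of $\chi$ except those of $r$ independent columns.

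The linear map $(\xi,\xi')\mapsto\eta-\eta'$ has rank $\dim(E_V+E_{V'})$. Consequently, as $M\to\infty$,

$$\log(U_t/N_0)=D\log M\cdot\mathbb E\big[1-\omega(V,V')\big]+O(1).$$

The expectation is $1-\frac1n$ when $S$ is known, and $\frac1m(1-\frac1n)+\frac12(1-\frac1m)$ when it is hidden. Let $M\to\infty$ and then $n\to\infty$. We obtain $\kappa_0\to\infty$ and

$$\frac{\log(U_1/U_0)}{\log\kappa_0}\to\frac{m-1}{m+1}.$$

For $d>1$, append independent standard Gaussian coordinates. This divides both logarithms by $d$, up to bounded terms. ∎

## G Proof of Theorem 5

Put $\delta=1-e^{-P}$. Let $J=-1$ with probability $e^{-P}$, and otherwise let $J$ be uniform on $\{4,4^2,\dots,4^n\}$. Set $X=J+Q$, with $Q$ independent and uniform on $[0,1)$. Then $h(X)=H(J)$.

**Without the Sign.** Take $\hat X$ uniform on $[-1,0)$. Its divergence from $X$ is exactly $P$, and $h(\hat X-X)\le H(J)+\frac12$. Thus $U_{Y_0}(P)\le eN(X)$.

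**With the Sign.** Take any feasible estimator, and condition on $X>0$. The divergence on this event is at most $P/\delta$. Let $q_j$ be the probability that $\hat X$ lies in the cell $[4^j,4^j+1)$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^n\sqrt{q_j/n}\ge b:=e^{-P/(2\delta)}.$$

Put $R=4/b^2$, and call a cell *light* if $q_j\le R/n$. The other cells contribute at most $\sum_jq_j/\sqrt R\le b/2$ to the sum. By Cauchy–Schwarz again, the light cells have total probability at least $b^2/4=1/R$.

Condition further on $\hat X$ lying in a light cell, which does not change the law of $X$. Each cell now has probability at most $R^2/n$, so the cell index of $\hat X$ has entropy at least $\log(n/R^2)$.

The differences $4^i-4^j$ with $i\ne j$ are distinct nonzero multiples of four. Hence $\hat X-X$ reveals whether the two cells coincide, and identifies both if they do not. They coincide with probability $1/n$. Under this conditioning,

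$$h(\hat X-X)-h(X)=I(\hat X;\hat X-X)\ge\log\frac n{R^2}-\frac{\log n}n.$$

On the remaining events the corresponding difference is nonnegative. Since $h(X|Y_1)\ge h(X)-\log2$, for large $n$ every feasible estimator satisfies

$$h(\hat X-X|Y_1)-h(X)\ge\frac\delta R\Big(\log\frac n{R^2}-1\Big)-\log2.$$

The constants $\delta$ and $R$ depend only on $P$, so the right side tends to infinity with $n$. ∎
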